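\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
  \newtheorem{THM}{Theorem}[section]
  \newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
  \newtheorem{DEF}[THM]{Definition}
  \newtheorem{EX}[THM]{Example}
  \newtheorem*{FACT}{Fact}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\diam}{\operatorname{diam}}

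\title{Sampling coalgebras for any-dimensional learning:\\
Equivariant universality and optimal message width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A graph neural network accepts graphs of every size, but the classical universality theorems
  choose the network after a bound on the size has been fixed. Universality across all sizes,
  with respect to the cut norm, is known for invariant functions and for models of unbounded
  order. We solve the equivariant problem, for outputs indexed by nodes, pairs of nodes or longer
  tuples, and we do so with node features only. Every map on weighted graphs that commutes with
  relabeling and duplication of nodes and is continuous in the graphon limit is approximated,
  uniformly over all graphs of all sizes, by a single network. The network propagates $k$ channels
  of white noise for three rounds and then applies a pooled readout. Its average over the noise is
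  exactly equivariant and cut-continuous for all values of the weights. For $1$-Lipschitz targets
  the error is $O(k^{-1/2})$, and we prove that this rate is optimal among all adaptive randomized
  message passing procedures whose messages are linear in the edge weights. We also obtain a
  Weierstrass theorem for rooted homomorphism densities. The construction adapts coalgebraic
  symmetrization, which requires a left inverse of a coalgebra and no inverses of the symmetries.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} any-dimensional learning, graphons, coalgebraic symmetrization,
  random node features, universal approximation
\end{abstract}

\section{Introduction}

Any-dimensional learning studies models with a fixed set of parameters that can be evaluated on
inputs of all sizes~\cite{LevinDiaz}. For dense graphs, the transfer of such a model from one size
to another rests on two properties~\cite{LMDV}. The model should commute with relabeling and
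duplication of nodes, and it should be continuous in a norm in which graphs of different sizes can
be close, such as the cut norm. This leads to a universality problem: \emph{is there an architecture
with these two properties that approximates every map with these two properties, one network
serving all graphs of all sizes?}

For invariant functions the answer is yes. Homomorphism densities span a dense space of continuous
graphon parameters~\cite{DGKR}, and Yao, Levin and D\'iaz~\cite{YLD} recently gave a cut-continuous
universal model. The earlier invariant graphon networks of Herbst and Jegelka~\cite{HJ} are
universal when their tensor order is unbounded, but they are in general not cut-continuous.
For equivariant maps, which are what node regression and link prediction require, the problem has
to our knowledge remained open. The theorem of Keriven and Peyr\'e~\cite{KP} concerns graphs of
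bounded size. Keriven, Bietti and Vaiter~\cite{KBV} obtain universality in the limit for particular
families of random graphs. The theorems for message passing in~\cite{BLHVM,AGL} hold across sizes,
but only for targets that respect the Weisfeiler--Leman equivalence. Random node features overcome
that equivalence~\cite{ACGL,SYK}, but the universal network of~\cite{ACGL} depends on a bound on
the number of nodes.

In this paper we solve the equivariant problem for outputs of every order, and we determine how
much message passing it takes. Duplication is not invertible, so there is no group over which to
average. Our starting point is the observation of Ma\v sulovi\'c~\cite{Masulovic} that
symmetrization can be written without a group, as
\[
  \Phi(f) = \gamma \circ E(f) \circ \alpha ,
\]
where $\alpha$ is a coalgebra on the inputs and $\gamma$ is a left inverse of a coalgebra on the
outputs. That paper works with one pair of finite-dimensional spaces. We use the same formula to
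pass between sizes.

Section~\ref{sec.maps} fixes the setting and gives examples. In Section~\ref{sec.sym} we let
$\alpha$ list all the samples of a fixed size from a cloud of feature vectors. Then $\Phi$ turns an
arbitrary function at that size into an equivariant map at all sizes. Samples are not symmetries,
so, unlike in~\cite{Masulovic}, $\Phi$ does not fix equivariant maps. We show that it fixes them
approximately, uniformly in the size. The operator is related to $k$-ary Janossy
pooling~\cite{Janossy} and to parameter testing~\cite{BCLSV}. For node outputs that depend
continuously on a point and a measure, universality on clouds of all sizes was proved in~\cite{FHP}.

In Section~\ref{sec.repr} we represent a graph by a random cloud from which it can be
approximately recovered. Propagated random features, and averages over them, have been used as
positional encodings in~\cite{RFP,PEARL}. Our recovery estimate is a regularized variant of the
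analysis of the randomized range finder~\cite{HMT}, and it plays the role of the weak regularity
lemma~\cite{FK}. Section~\ref{sec.UAT} combines the two constructions into the universal
approximation theorem. The theorem improves on earlier work for invariant functions as well: one
run of the network uses no higher-order tensors, and reaches accuracy $\epsilon$ on a $1$-Lipschitz
target with $O(\epsilon^{-2})$ products of the adjacency matrix and a vector.

Section~\ref{sec.lower} shows that $\Omega(\epsilon^{-2})$ products are necessary, however they are
distributed between depth and width. The hard target is the distance to a random list of graphs,
in the spirit of the hard properties of~\cite{GGR} and of Wyner's soft covering
argument~\cite{Wyner}.

\section{Any-dimensional maps}
\label{sec.maps}

We write $[n] = \{1, \ldots, n\}$. Single bars denote unnormalized norms: $|v|$ is the Euclidean
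norm of a vector, while $|M|$ and $|M|_F$ are the spectral and the Frobenius norm of a matrix.
Double bars denote normalized norms. For $r \ge 0$ let $\calT^r_n$ be the space of functions
$T : [n]^r \to \RR$, and put
\[
  \|T\|_p = \Big(n^{-r} \sum_{i \in [n]^r} |T(i)|^p\Big)^{1/p}, \qquad
  \|T\|_\square = \max_{S_1, \ldots, S_r \subseteq [n]}
     n^{-r} \Big|\sum_{i \in S_1 \times \cdots \times S_r} T(i)\Big| .
\]
The \emph{cut norm} $\|\cdot\|_\square$ is at most $\|\cdot\|_1$, and for $r \le 1$ the two agree
up to a factor~$2$. We measure outputs in a norm $\|\cdot\|_*$ which may be either of them; the
choice is fixed throughout. For an $n \times n$ matrix put $\|M\|_\op = |M/n|$. Then
\begin{equation}\label{eq.norms}
  \|M\|_\square \le \|M\|_\op \le \|M\|_2, \qquad
  n^{-2} |u^\top M v| \le 4 \|M\|_\square \quad (u, v \in [-1,1]^n).
\end{equation}
If $M$ is symmetric with entries in $[-1,1]$, the last inequality gives
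\begin{equation}\label{eq.opcut}
  \|M\|_\op^4 \le n^{-4} \sum_{a,b} M_{ab} \sum_{i,j} M_{bi} M_{ij} M_{ja} \le 4 \|M\|_\square .
\end{equation}

A \emph{cloud} is a tuple $H = (H_1, \ldots, H_n)$ of points of $\RR^p$, also viewed as an
$n \times p$ matrix, and $\|H\|_1 = \frac1n \sum_i |H_i|$. Let $\calA_n$ be the set of symmetric
$n \times n$ matrices with entries in $[0,1]$. Fix $d \ge 0$. A \emph{graph} is an element $(A, X)$ of
$\calG_n = \calA_n \times ([-1,1]^d)^n$, where $X$ holds the node features. We put
\[
  \rho\big((A,X), (A',X')\big) = \|A - A'\|_\op + \|X - X'\|_1 ,
\]
and define $\rho_\square$ in the same way with the cut norm in place of $\|\cdot\|_\op$.
By \eqref{eq.norms} and \eqref{eq.opcut} we have $\rho_\square \le \rho$, and the two metrics are
uniformly equivalent, independently of~$n$.

Every map $\kappa : [s] \to [n]$ acts by pullback: $H^\kappa_j = H_{\kappa(j)}$ and
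$T^\kappa(j_1, \ldots, j_r) = T(\kappa(j_1), \ldots, \kappa(j_r))$, and likewise for graphs.
A map $\pi : [N] \to [n]$ is \emph{balanced} if all its fibers have $N/n$ elements. Balanced maps
are the composites of relabelings and duplications. Let $\Pi$ be the $N \times n$ matrix with
$H^\pi = \Pi H$, and let $J = \sqrt{n/N}\, \Pi$. Then
\begin{equation}\label{eq.J}
  J^\top J = I, \qquad M^\pi / N = J (M/n) J^\top .
\end{equation}
Balanced maps preserve all the normalized norms above. For $\|\cdot\|_\op$ this follows from
\eqref{eq.J}. For the cut norm it holds because, by multilinearity, the maximum is unchanged when
sets are replaced by $[0,1]$-valued functions.

\begin{DEF}
  A family of maps $\phi_n : \calG_n \to \calT^r_n$, $n \ge 1$, is \emph{equivariant} if
  $\phi_N(a^\pi) = \phi_n(a)^\pi$ for every $a \in \calG_n$ and every balanced $\pi : [N] \to [n]$.
  It is a \emph{task of order $r$} if, in addition, it is uniformly continuous independently of $n$,
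  that is,
  \[
    \|\phi_n(a) - \phi_n(b)\|_* \le \omega(\rho(a,b)) \quad \text{for all $n$ and all $a, b \in \calG_n$},
  \]
  where the \emph{modulus} $\omega$ is continuous and nondecreasing, and $\omega(0) = 0$.
  For a compact box $Q \subseteq \RR^p$, a \emph{task on clouds} $\psi_n : Q^n \to \calT^r_n$ is
  defined in the same way, using $\|\cdot\|_1$ on~$Q^n$.
\end{DEF}

The domains are convex, so the least modulus is subadditive and is therefore majorized by a concave
modulus. We always take $\omega$ concave, and we usually drop the index~$n$. Orders $0$, $1$ and $2$
correspond to predictions for graphs, nodes and pairs of nodes.

\begin{EX}\label{ex.dens}
  Let $F$ be a simple graph on $[v]$, where $v \ge r$, and let $m_1, \ldots, m_v$ be monomials
  on $\RR^d$. The corresponding \emph{rooted homomorphism density} is
  \[
    t(A,X)(i_1, \ldots, i_r) = n^{r-v} \sum_{i_{r+1}, \ldots, i_v \in [n]} \;
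       \prod_{ab \in F} A_{i_a i_b} \prod_{a \in [v]} m_a(X_{i_a}) .
  \]
  It is clearly equivariant. It is a task for $\|\cdot\|_* = \|\cdot\|_\square$ by the usual
  counting argument~\cite{Lovasz}. Replace $A$ by $A'$ on one edge $ab$ at a time, and fix all indices
  but $i_a$ and $i_b$. The other factors, including the indicators of the test sets, split into a
  function of $i_a$ and a function of $i_b$, so \eqref{eq.norms} applies. The dependence on $X$
  is Lipschitz.
\end{EX}

For every $\ell$ there are nonisomorphic simple graphs of equal size that the
$\ell$-dimensional Weisfeiler--Leman test does not distinguish~\cite{CFI}, although some
homomorphism density does~\cite{Lovasz}. So no architecture that is bounded by a fixed level
of this test can approximate all tasks.

\begin{EX}\label{ex.dist}
  For $A \in \calA_n$ and $C \in \calA_m$ the \emph{cut distance} is
  $\delta_\square(A, C) = \inf \|A^\pi - C^{\pi'}\|_\square$, where $\pi$ and $\pi'$ range over
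  balanced maps with a common domain. For fixed $C$ this is $1$-Lipschitz in $A$ for the cut norm.
  It is unchanged when $A$ is pulled back along a balanced map, because both projections from the
  fiber product of two balanced maps are balanced. Hence it is a task of order~$0$.
\end{EX}

Continuity is often imposed on the limit space instead. Let $\calW$ be the space of pairs consisting
of a symmetric measurable function $[0,1]^2 \to [0,1]$ and a measurable function
$[0,1] \to [-1,1]^d$, with the metric $\rho_\square$. Graphs, viewed as step functions, are dense
in~$\calW$. An equivariant family defines a map from these step functions to the
$\|\cdot\|_*$-completion of the step functions on $[0,1]^r$. We use the compactness theorem for
graphons with signals~\cite{Lovasz,Levie,RL}: every sequence in $\calW$ has a subsequence that
converges after its terms are rearranged by suitable measure preserving bijections of $[0,1]$.

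\begin{LEM}\label{lem.limit}
  An equivariant family is a task if and only if it extends continuously to~$\calW$.
\end{LEM}
\begin{proof}
  A uniformly continuous map into a complete space extends to the closure of its domain.
  Conversely, suppose that $\phi$ extends continuously, and that $a_j, b_j \in \calG_{n_j}$ satisfy
  $\rho_\square(a_j, b_j) \to 0$ and $\|\phi(a_j) - \phi(b_j)\|_* \ge \epsilon > 0$. Along a subsequence,
  rearrangements of $a_j$ converge to some $w \in \calW$. A rearrangement of $a_j$ is given by a
  partition of $[0,1]$ into $n_j$ sets of equal measure. Such a partition can be approximated in
  measure, as closely as we wish, by one that comes from a balanced map $\pi_j$. So we may arrange
  that $a_j^{\pi_j} \to w$, and then $b_j^{\pi_j} \to w$ too. By equivariance the values of $\phi$
  on these two sequences stay $\epsilon$ apart, which contradicts continuity at~$w$.
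\end{proof}

\section{Symmetrization}
\label{sec.sym}

In this section we approximate tasks on clouds. Fix a compact box $Q \subseteq \RR^p$ and an integer
$s \ge \max(r,1)$. A \emph{sample} is a map $\kappa : [s] \to [n]$, and $\EE_\kappa$ denotes the
uniform average over all samples. For a set $V$ let $E_n(V)$ be the set of functions from samples
to $V$, and put $E_n(f) = f \circ -$. A balanced map $\pi : [N] \to [n]$ takes $F \in E_n(V)$ to
$F^\pi \in E_N(V)$, where $F^\pi(\kappa) = F(\pi \circ \kappa)$.

The assignment $(V_n)_n \mapsto (E_n(V_s))_n$ is an endofunctor on families of sets. Clouds and
tensors are coalgebras for it:
\begin{align*}
  \alpha &: Q^n \to E_n(Q^s), & \alpha(H)(\kappa) &= H^\kappa, \\
  \beta &: \calT^r_n \to E_n(\calT^r_s), & \beta(T)(\kappa) &= T^\kappa .
\end{align*}
Define a linear map $\gamma : E_n(\calT^r_s) \to \calT^r_n$ by
\[
  \gamma(F)(i_1, \ldots, i_r) =
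  \EE_\kappa \big[ F(\kappa)(1, \ldots, r) \;\big|\; \kappa(1) = i_1, \ldots, \kappa(r) = i_r \big] .
\]
Then $\gamma \circ \beta = \mathrm{id}$. For an arbitrary function $f : Q^s \to \calT^r_s$ let
$\Phi(f)_n = \gamma \circ E_n(f) \circ \alpha$. Only the entry $(1, \ldots, r)$ of $f$ is used,
so we also write $\Phi(f)$ when $f$ is a real function. In that case
\begin{equation}\label{eq.Phi}
  \Phi(f)(H)(i_1, \ldots, i_r) = n^{r-s} \sum_{i_{r+1}, \ldots, i_s \in [n]} f(H_{i_1}, \ldots, H_{i_s}) .
\end{equation}

\begin{LEM}\label{lem.equiv}
  The family $\Phi(f)$ is equivariant for every $f$.
\end{LEM}
\begin{proof}
  As in~\cite{Masulovic}, we paste three squares. The vertical arrows are the pullbacks along a
  balanced map $\pi : [N] \to [n]$:
  \begin{center}
    \begin{tikzcd}
      Q^n \ar[r, "\alpha"] \ar[d] & E_n(Q^s) \ar[r, "E_n(f)"] \ar[d] & E_n(\calT^r_s) \ar[r, "\gamma"] \ar[d] & \calT^r_n \ar[d] \\
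      Q^N \ar[r, "\alpha"'] & E_N(Q^s) \ar[r, "E_N(f)"'] & E_N(\calT^r_s) \ar[r, "\gamma"'] & \calT^r_N
    \end{tikzcd}
  \end{center}
  The first two squares commute by associativity of composition. The third commutes since $\pi$
  takes independent uniform points of $[N]$ to independent uniform points of~$[n]$.
\end{proof}

\begin{DEF}
  A \emph{readout} is a family of maps from clouds to tensors of the form
  \[
    \Lambda(H)(i_1, \ldots, i_r) = g\Big(H_{i_1}, \ldots, H_{i_r}, \frac1n \sum_{j=1}^n h(H_j)\Big),
  \]
  where $g$ and $h$ are feed-forward ReLU networks that do not depend on $n$ (compare~\cite{Zaheer}).
\end{DEF}

Readouts are equivariant. They are also Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_1$, with a
constant independent of~$n$, since $g$ and $h$ are Lipschitz.

\begin{THM}\label{thm.clouds}
  Let $\psi$ be a task on clouds in $Q$ and let $\epsilon > 0$.
  \begin{enumerate}
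    \item[(a)] There is an $s$ such that $\|\Phi(\psi_s)(H) - \psi(H)\|_* \le \epsilon$ for all $n$ and $H \in Q^n$.
    \item[(b)] There is a readout $\Lambda$ such that $\|\Lambda(H) - \psi(H)\|_* \le \epsilon$ for all $n$ and $H \in Q^n$.
  \end{enumerate}
\end{THM}
\begin{proof}
  Let $\omega$ be a concave modulus of $\psi$. Put $C_r = (2r)^r$, with $C_0 = 1$.

  \bigskip

  Claim~1. If $F \in E_n(\calT^r_s)$ satisfies $F(\kappa \circ \tau) = F(\kappa)^\tau$ for all samples $\kappa$ and all
  permutations $\tau$ of $[s]$, then $\|\gamma(F)\|_* \le C_r \, \EE_\kappa \|F(\kappa)\|_*$.

  Proof. This is clear for $r = 0$. For $r \ge 1$ and $S_1, \ldots, S_r \subseteq [n]$, the identity
  \[
    n^{-r} \sum_{i \in S_1 \times \cdots \times S_r} \gamma(F)(i)
      = \EE_\kappa \Big[ F(\kappa)(j) \prod_{t=1}^r 1_{S_t}(\kappa(j_t)) \Big]
  \]
  holds for $j = (1, \ldots, r)$ by definition. Replacing $\kappa$ by $\kappa \circ \tau$ shows that it holds for
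  every $j \in [s]^r$ with distinct entries. Choose disjoint sets $I_1, \ldots, I_r \subseteq [s]$ of size
  $\lfloor s/r \rfloor \ge s/(2r)$ and average over $j \in I_1 \times \cdots \times I_r$. For each $\kappa$
  we obtain a sum of $F(\kappa)$ over a product set, divided by $\lfloor s/r \rfloor^r$. Its absolute value
  is at most $C_r \|F(\kappa)\|_\square$. For the other norm, average the inequality
  $\|\gamma(F)\|_1 \le \EE_\kappa |F(\kappa)(j)|$ over the same tuples.~$\dashv$

  \bigskip

  Claim~2. For every $s$, the family $\Phi(\psi_s)$ has modulus $C_r \omega$.

  Proof. Apply Claim~1 to $F(\kappa) = \psi(H^\kappa) - \psi(H'^\kappa)$. Then use Jensen's inequality and
  $\EE_\kappa \|H^\kappa - H'^\kappa\|_1 = \|H - H'\|_1$.~$\dashv$

  \bigskip

  Claim~3. For fixed $m$, we have $\Phi(\psi_s) \to \psi$ uniformly on $Q^m$ as $s \to \infty$ through multiples of~$m$.

  Proof. By compactness, the entries of $\psi(H)$ for $H \in Q^m$ are bounded in absolute value by some $b$.
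  A sample $\kappa : [s] \to [m]$ can be turned into a balanced map $\kappa'$ by changing a fraction
  \[
    \theta = \frac12 \sum_{i=1}^m \Big| \frac{\# \kappa^{-1}(i)}{s} - \frac1m \Big|
  \]
  of its values, and $\EE_\kappa \theta \le \frac12 \sqrt{m/s}$. Since $\psi(H^{\kappa'}) = \psi(H)^{\kappa'}$,
  \[
    \|\psi(H^\kappa) - \psi(H)^\kappa\|_* \le \omega(\theta \diam Q) + 2 r b \theta .
  \]
  The average of the right-hand side tends to $0$. Because $\gamma \circ \beta = \mathrm{id}$, we have
  $\Phi(\psi_s)(H) - \psi(H) = \gamma(F)$ for $F(\kappa) = \psi(H^\kappa) - \psi(H)^\kappa$, and Claim~1 applies.~$\dashv$

  \bigskip

  Claim~4. For every $\eta > 0$ there is an $m$ with the following property. For all $n$ and $H \in Q^n$
  there are $H' \in Q^m$ and balanced maps $\pi : [nm] \to [n]$ and $\pi' : [nm] \to [m]$ such that
  $\|H^\pi - H'^{\pi'}\|_1 \le \eta$.

  Proof. Partition $Q$ into $c$ cells of diameter at most $\eta/2$, and take any balanced $\pi$. List the
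  $nm$ points of $H^\pi$ cell by cell, and cut the list into $m$ consecutive groups of $n$ points. Let the
  groups be the fibers of $\pi'$, and let $H'$ consist of one point from each group. At most $c$ groups meet
  more than one cell. So the distance is at most $\eta/2 + (c/m) \diam Q$, which is at most $\eta$ for large~$m$.~$\dashv$

  \bigskip

  Choose $\eta$ with $(C_r + 1)\omega(\eta) \le \epsilon/2$, then $m$ by Claim~4, and then $s$ so that the error in
  Claim~3 is at most $\epsilon/2$. The family $\Delta = \Phi(\psi_s) - \psi$ is equivariant by Lemma~\ref{lem.equiv},
  and has modulus $(C_r+1)\omega$ by Claim~2. Hence
  \[
    \|\Delta(H)\|_* = \|\Delta(H^\pi)\|_* \le \|\Delta(H'^{\pi'})\|_* + \epsilon/2 = \|\Delta(H')\|_* + \epsilon/2 \le \epsilon ,
  \]
  which proves (a).

  For (b), apply (a) with $\epsilon/3$, and approximate the entry $(1, \ldots, r)$ of $\psi_s$ within $\epsilon/3$ on $Q^s$
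  by a polynomial $f$. By \eqref{eq.Phi}, this changes each entry of the output by at most $\epsilon/3$.
  For a monomial the sum in \eqref{eq.Phi} factorizes. Therefore
  \[
    \Phi(f)(H)(i_1, \ldots, i_r) = g_0\Big(H_{i_1}, \ldots, H_{i_r}, \frac1n \sum_j h_0(H_j)\Big)
  \]
  for polynomial maps $g_0$ and $h_0$ that do not depend on $n$. ReLU networks approximate continuous maps
  uniformly on compact sets~\cite{Pinkus}. Approximate $h_0$ on $Q$, and $g_0$ on the product of $Q^r$ and a compact
  neighborhood of the convex hull of $h_0(Q)$, closely enough that each entry changes by at most another~$\epsilon/3$.
\end{proof}

\section{Representability}
\label{sec.repr}

To apply Theorem~\ref{thm.clouds} to graphs, we represent a graph by a cloud whose dimension does not
depend on the number of nodes.

\begin{DEF}
  Let $k \ge 1$. Given $(A, X) \in \calG_n$, put $L = A/n$ and let $G$ be an $n \times k$ matrix with
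  independent standard Gaussian entries. The \emph{representation of $(A,X)$ with $k$ probes} is the random cloud
  \[
    e(A,X) = (X, Y, Z) \in (\RR^{d+2k})^n, \qquad Y = \sqrt n \, L^2 G, \quad Z = L Y .
  \]
\end{DEF}

The factor $\sqrt n$ is the normalization of white noise, and it makes $e$ commute with duplication.
Multiplying by $L$ twice before any nonlinearity makes $e$ continuous. Note that $|L| \le |L|_F \le 1$.
Put $Q_R = [-1,1]^d \times [-R,R]^{2k}$.

\begin{LEM}\label{lem.e}
  Let $a, a' \in \calG_n$.
  \begin{enumerate}
    \item[(a)] For balanced $\pi$, the clouds $e(a^\pi)$ and $e(a)^\pi$ have the same distribution.
    \item[(b)] If the same $G$ is used for both graphs, then $\EE \|e(a) - e(a')\|_1 \le 5 \sqrt k \, \rho(a, a')$.
    \item[(c)] The entries of $Y$ and $Z$ are centered Gaussian variables of variance at most $1$, and
      $e(a) \in Q_R^n$ with probability at least $1 - k/R^2$.
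  \end{enumerate}
\end{LEM}
\begin{proof}
  (a) By \eqref{eq.J}, for $\ell = 2, 3$ and a standard Gaussian $N \times k$ matrix $G$ we have
  $\sqrt N (A^\pi/N)^\ell G = \Pi \sqrt n \, L^\ell (J^\top G)$. The matrix $J^\top G$ is again standard Gaussian.

  (b) For $\ell = 2, 3$, the Cauchy--Schwarz inequality gives
  \[
    \EE \|\sqrt n (L^\ell - L'^\ell) G\|_1 \le \sqrt k \, |L^\ell - L'^\ell|_F \le \ell \sqrt k \, |L - L'| .
  \]
  In the last step we telescope the difference. Each of the $\ell$ terms contains a factor $L$ or $L'$,
  which we bound in the Frobenius norm.

  (c) The rows of $\sqrt n L$ have length at most $1$. So, if $G_t$ is the $t$th column of $G$, all entries in the
  $t$th columns of $Y$ and $Z$ are bounded in absolute value by $|L G_t|$. Since $\EE |L G_t|^2 = |L|_F^2 \le 1$, the
  variance bound follows, and Markov's inequality gives the rest.
\end{proof}

A low-rank estimate of $A$ need not have entries in $[0,1]$, and truncating its entries need not keep
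it close to $A$ in the operator norm. We use the following correction instead.

\begin{LEM}\label{lem.P}
  Let $\eta > 0$. For a real $n \times n$ matrix $M$, let $P(M)$ be the minimizer of
  $F_M(U) = \|U - M\|_\op + \eta \|U\|_2^2$ over $U \in \calA_n$. Then $P$ is equivariant, and
  \[
    \|P(M) - P(M')\|_2^2 \le \eta^{-1} \|M - M'\|_\op, \qquad
    \|P(M) - A\|_\op \le 2 \|M - A\|_\op + \eta
  \]
  for all $M$, $M'$ and all $A \in \calA_n$.
\end{LEM}
\begin{proof}
  The set $\calA_n$ is compact and convex, and $F_M$ is strongly convex. So the minimizer $U = P(M)$ is unique, and
  $F_M(U') \ge F_M(U) + \eta \|U' - U\|_2^2$ for all $U' \in \calA_n$. Take $U' = P(M')$ and add the same inequality
  with the roles exchanged. Since $|F_M - F_{M'}| \le \|M - M'\|_\op$, this gives the first bound. The second follows
  from $F_M(U) \le F_M(A)$, $\|A\|_2 \le 1$ and the triangle inequality.

  Let $\pi : [N] \to [n]$ be balanced. Averaging over the blocks of $\pi$, that is, $U \mapsto JJ^\top U JJ^\top$,
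  preserves $\calA_N$, fixes $M^\pi$ and increases neither $\|\cdot\|_\op$ nor $\|\cdot\|_2$. By uniqueness,
  $P(M^\pi) = U^\pi$ for some $U \in \calA_n$. As $F_{M^\pi}(U^\pi) = F_M(U)$ for all $U \in \calA_n$,
  we get $P(M^\pi) = P(M)^\pi$.
\end{proof}

We need two standard estimates for Gaussian matrices.

\begin{FACT}
  (i) \cite[Theorem II.13]{DS} For $l \le k$, the least singular value of a standard Gaussian $k \times l$ matrix is at least
  $\sqrt k - \sqrt l - t$ with probability at least $1 - e^{-t^2/2}$.

  (ii) \cite[Proposition 10.1]{HMT} If $G$ is a standard Gaussian $n \times k$ matrix and $B$ is fixed, then
  $\EE |BG| \le \sqrt k \, |B| + |B|_F$.
\end{FACT}

\begin{THM}\label{thm.repr}
  For every $k$ there is an equivariant family $\Dec : (\RR^{d+2k})^n \to \calA_n$ such that
  \[
    \EE \, \|\Dec(e(A,X)) - A\|_\op \le \frac{15}{\sqrt k} \quad \text{for all $n$ and all $(A,X) \in \calG_n$.}
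  \]
  For each $R$ this family is uniformly continuous on $Q_R^n$, from $\|\cdot\|_1$ to $\|\cdot\|_\op$, independently of~$n$.
\end{THM}
\begin{proof}
  For a cloud $H = (X,Y,Z)$ put
  \[
    M(H) = Z \Big( \frac1k I + \frac1n Y^\top Y \Big)^{-1} Y^\top, \qquad \Dec(H) = P(M(H)),
  \]
  where $P$ is taken with $\eta = 1/\sqrt k$. The inverted matrix is unchanged by balanced pullbacks, so $M$ and
  $\Dec$ are equivariant. Its inverse has norm at most~$k$. Hence, on $Q_R^n$,
  \[
    |M(H)_{ij} - M(H')_{ij}| \le C \big( |H_i - H'_i| + |H_j - H'_j| + \|H - H'\|_1 \big)
  \]
  with $C$ independent of $n$. Since $Q_R$ is bounded, $\|M(H) - M(H')\|_2 \le C' \|H - H'\|_1^{1/2}$.
  Uniform continuity now follows from Lemma~\ref{lem.P} and~\eqref{eq.norms}.

  Let $H = e(A,X)$, and put
  \[
    B = L^2, \qquad S = B G G^\top B = \tfrac1n Y Y^\top, \qquad K = (I + kS)^{-1} .
  \]
  Then $M(H)/n = L S (k^{-1} I + S)^{-1} = L (I - K)$. Since $|K| \le 1$,
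  \begin{equation}\label{eq.BK}
    \|A - M(H)\|_\op^2 = |LK|^2 = |KBK| \le |BK| .
  \end{equation}

  \bigskip

  Claim. $\EE |BK| \le 42/k$.

  Proof. The matrix $B$ is positive semidefinite with trace at most $1$. Let $l = \min(n, \lfloor k/4 \rfloor)$, and let
  $V$ be spanned by orthonormal eigenvectors for its $l$ largest eigenvalues. Write $B = B_1 + B_2$ according to the decomposition
  $V \oplus V^\perp$. Then $|B_2| \le 4/k$ and $|B_2|_F^2 \le |B_2| \operatorname{tr} B \le 4/k$. By Fact~(ii),
  $\EE |B_2 G| \le 6/\sqrt k$. By Fact~(i) with $t = \sqrt k/4$, outside an event of probability at most
  $e^{-k/32} \le 12/k$ we have
  \begin{equation}\label{eq.good}
    |G^\top u| \ge \tfrac14 \sqrt k \, |u| \quad \text{for all } u \in V .
  \end{equation}
  Take a unit vector $v$ and put $w = Kv$. Then $|w| \le 1$ and
  \[
    |G^\top B w|^2 = v^\top K S K v \le \max_{x \ge 0} \frac{x}{(1 + kx)^2} = \frac1{4k} .
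  \]
  If \eqref{eq.good} holds, we apply it to $u = B_1 w$ and obtain
  \[
    |Bw| \le \frac{4}{\sqrt k} |G^\top B_1 w| + \frac4k
         \le \frac{4}{\sqrt k} \Big( \frac{1}{2\sqrt k} + |B_2 G| \Big) + \frac4k .
  \]
  The right-hand side does not depend on $v$ and has expectation at most $30/k$.
  If \eqref{eq.good} fails, we use $|BK| \le 1$.~$\dashv$

  \bigskip

  By \eqref{eq.BK} and the Claim, $\EE \|A - M(H)\|_\op \le 7/\sqrt k$. The second bound in Lemma~\ref{lem.P} completes the proof.
\end{proof}

\section{The Universal Approximation Theorem for Graphs of All Sizes}
\label{sec.UAT}

We now symmetrize a second time. The functor takes a space to the random variables with values in
it, the representation $e$ takes the place of $\alpha$, and expectation is a left inverse of the
inclusion of constants.

\begin{DEF}
  A \emph{network with $k$ probes} is a random map $\calN = \Lambda \circ e$, where $e$ is the representation
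  with $k$ probes and $\Lambda$ is a readout. The \emph{averaged network} is $\overline\calN(a) = \EE \, \calN(a)$.
\end{DEF}

One run of $\calN$ multiplies a vector by the adjacency matrix $3k$ times, in three rounds, and pools once.
By Lemma~\ref{lem.e}, for all values of the weights $\calN$ is equivariant in distribution, and
$\overline\calN$ is an exactly equivariant task which is Lipschitz for~$\rho$.

\begin{THM}\label{thm.UAT}
  Let $\phi$ be a task of any order $r \ge 0$ with concave modulus $\omega$. For every $k \ge 1$ and $\epsilon > 0$
  there is a network $\calN$ with $k$ probes such that, for all $n$ and all $a \in \calG_n$,
  \[
    \|\phi(a) - \overline\calN(a)\|_* \le \EE \, \|\phi(a) - \calN(a)\|_* \le \omega\Big(\frac{15}{\sqrt k}\Big) + \epsilon .
  \]
  Consequently, the tasks are exactly the uniform limits of averaged networks.
\end{THM}
\begin{proof}
  Choose $R$ with $\omega(1) k/R^2 \le \epsilon/2$. Let $\clip : \RR^{d+2k} \to Q_R$ be the coordinatewise truncation,
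  which is a ReLU network. For $H = (X,Y,Z) \in Q_R^n$ put
  \[
    \psi(H) = \phi(\Dec(H), X) .
  \]
  By Theorem~\ref{thm.repr}, $\psi$ is a task on clouds in $Q_R$. Let $a = (A,X)$ and $H = e(a)$. If $H \in Q_R^n$, then
  \[
    \|\phi(a) - \psi(\clip\, H)\|_* \le \omega(\|\Dec(H) - A\|_\op) .
  \]
  Otherwise the left-hand side is at most $\omega(1)$, because truncation does not change $X$ and $\calA_n$ has
  diameter at most~$1$. Lemma~\ref{lem.e}(c), Theorem~\ref{thm.repr} and Jensen's inequality give
  \begin{equation}\label{eq.main}
    \EE \, \|\phi(a) - \psi(\clip\, e(a))\|_* \le \omega(15/\sqrt k) + \epsilon/2 .
  \end{equation}
  By Theorem~\ref{thm.clouds}(b) there is a readout $\Lambda$ within $\epsilon/2$ of $\psi$ on all clouds in $Q_R$.
  Then $\Lambda \circ \clip$ is a readout, and $\calN = \Lambda \circ \clip \circ e$ satisfies the second inequality of the
  theorem. The first is Jensen's inequality. For the last assertion, let $k \to \infty$ and $\epsilon \to 0$, and note that a
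  uniform limit of tasks is a task.
\end{proof}

By Lemma~\ref{lem.limit}, the bound for $\overline\calN$ extends to all of $\calW$. The Gaussian integral can
also be eliminated, at the price of higher-order contractions. This gives an equivariant version of the
density theorem of~\cite{DGKR}.

\begin{THM}\label{thm.Weier}
  Every task is a limit in $\|\cdot\|_*$, uniformly over all graphs of all sizes, of finite linear combinations of
  rooted homomorphism densities of simple graphs.
\end{THM}
\begin{proof}
  Let $\epsilon > 0$. By \eqref{eq.main} and Theorem~\ref{thm.clouds}(a) there are $k$, $R$ and $s$ such that the
  bounded continuous function $f(x) = \psi_s(\clip\, x)(1, \ldots, r)$ on $(\RR^{d+2k})^s$ satisfies
  \[
    \|\phi(a) - \EE \, \Phi(f)(e(a))\|_* \le \epsilon \quad \text{for all graphs } a,
  \]
  where $\Phi$ is given by \eqref{eq.Phi}.

  The functions $f_0(x) \exp(-|x|)$, with $f_0$ a polynomial, are dense among the continuous functions vanishing at infinity.
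  Indeed, if a finite signed measure $\nu$ annihilates them, then the Fourier transform of $\exp(-|x|) \nu$ is real
  analytic and all its derivatives vanish at $0$, so $\nu = 0$. Hence for every $\eta > 0$ there is a polynomial $f_0$
  with $|f(x) - f_0(x)| \le \eta \exp|x|$ for all~$x$. For $H = e(a)$ and $x = (H_{i_1}, \ldots, H_{i_s})$, Lemma~\ref{lem.e}(c)
  and H\"older's inequality bound $\EE \exp|x|$ in terms of $d$, $k$ and $s$ only. So for small $\eta$ we may replace
  $f$ by $f_0$ at a further cost of at most $\epsilon$ in each entry.

  It remains to compute $\EE \, \Phi(f_0)(e(a))$ for a monomial $f_0$. By Wick's formula, the expectation of a
  product of centered jointly Gaussian variables is the sum, over all pairings, of the products of the covariances.
  Different probes are independent, and within one probe $t$,
  \[
    \EE \, Y_{it} Y_{jt} = n (L^4)_{ij}, \qquad \EE \, Y_{it} Z_{jt} = n (L^5)_{ij}, \qquad \EE \, Z_{it} Z_{jt} = n (L^6)_{ij} .
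  \]
  Here $n (L^\ell)_{ij}$ is the density of the path with $\ell$ edges whose ends are mapped to $i$ and $j$. A pairing
  therefore contributes a rooted density of the graph obtained from a multigraph on $[s]$ by replacing each edge or loop
  with a path or cycle of length $4$, $5$ or $6$. This graph is simple.
\end{proof}

\section{The Optimal Message Width}
\label{sec.lower}

We now compare our networks with a much larger class of procedures.

\begin{DEF}
  A \emph{procedure of width $w$} runs for $w$ steps on a graph $(A,X)$. In each step it chooses real coefficients
  $c_{ij}$ and receives the $n$ messages $\frac1n \sum_j A_{ij} c_{ij}$, $i \in [n]$. The coefficients and the final
  output are arbitrary measurable functions of $n$, $X$, all the earlier messages, and randomness independent of the input.
\end{DEF}

This covers message passing networks of any depth whose messages are linear in the edge weights, where $w$ is the
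sum of the message dimensions over the layers. It allows arbitrary pairwise message functions, node identifiers,
random features and global attention on the node states. A network with $k$ probes has width $3k$.

A procedure of width $w$ makes $wn$ adaptively chosen linear measurements of $A$. The next lemma gives two
distributions that such measurements cannot tell apart. Put $\delta = 1/1600$. Let $u \in \RR^D$ have independent
coordinates with the density $\delta^{-1} \max(0, 1 - |t|/\delta)$, and let $\Omega = \{\frac14, \frac34\}^D$.

\begin{LEM}\label{lem.code}
  There is a constant $\lambda \in (0, \frac12)$ such that for all large $D$ there is a list $C_1, \ldots, C_m \in \Omega$,
  with $m = \lceil e^{D/16} \rceil$, that has the following property. Let $C$ be uniform on $\Omega$ and let $C'$ be a uniformly
  chosen member of the list, both independent of $u$. For every randomized algorithm that makes at most $\lambda D$
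  adaptive linear measurements, the distributions of its output on $C + u$ and on $C' + u$ are within $1/4$ in total variation.
\end{LEM}
\begin{proof}
  Choose $\lambda \in (0, \frac12)$ with $(7/(\delta\lambda))^\lambda \le e^{1/64}$, and put $q = \lfloor \lambda D \rfloor$. For $c \in \Omega$ let
  $p_c$ be the density of $c + u$. Let $p$ and $p'$ be the densities of $C + u$ and $C' + u$. All of them are
  supported in $[0,1]^D$, and hence in the ball of radius $\sqrt D$. For an orthogonal $D \times D$ matrix $O$ and $z \in \RR^q$ put
  \[
    \calR p(O, z) = \int_{\RR^{D-q}} p\big(O^\top (z, y)\big) \, dy .
  \]
  This is the density at $z$ of the first $q$ coordinates of $Ox$, when $x$ has density~$p$. Let
  $V \le (2 \pi e D/q)^{q/2}$ be the volume of the ball $|z| \le \sqrt D$ in~$\RR^q$.

  \bigskip

  Claim~1. The total variation distance in the lemma is at most $\frac12 V \sup |\calR p - \calR p'|$.

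  Proof. Fix the randomness of the algorithm. By Gram--Schmidt orthogonalization, and by adding measurements,
  we may assume that it measures along exactly $q$ orthonormal directions. Let $z \in \RR^q$ be the vector of answers.
  Complete the directions, measurably in $z$, to the rows of an orthogonal matrix $O(z)$. The map
  $x \mapsto (z, y) = O(z) x$ is a composite of maps each of which fixes the answers obtained so far and
  applies to the other coordinates an orthogonal matrix that depends only on those answers. By Fubini's theorem it is a
  bijection that preserves Lebesgue measure. So $z$ has the density $\calR p(O(z), z)$ in one case and
  $\calR p'(O(z), z)$ in the other. Both vanish for $|z| > \sqrt D$, and the output is a function of~$z$.~$\dashv$

  \bigskip

  Claim~2. $0 \le \calR p_c \le e^{D/64}/V$ for every $c \in \Omega$.

  Proof. By the Cauchy--Binet formula, the first $q$ rows of $O$ have a $q \times q$ minor of absolute value at least
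  $\binom Dq^{-1/2}$. Conditioning on the coordinates of $u$ outside this minor gives
  $\calR p_c \le \binom Dq^{1/2} \delta^{-q}$ for almost all $z$, and by continuity for all $z$. Finally,
  \[
    V \binom Dq^{1/2} \delta^{-q} \le \Big(\frac{7D}{\delta q}\Big)^q \le \Big(\frac{7}{\delta\lambda}\Big)^{\lambda D} \le e^{D/64} . \quad\dashv
  \]

  \bigskip

  Choose $C_1, \ldots, C_m$ independently and uniformly from $\Omega$. For fixed $(O,z)$, the number $\calR p'(O,z)$ is an
  average of $m$ independent variables with mean $\calR p(O,z)$. By Claim~2 and Hoeffding's inequality, it deviates
  from its mean by more than $1/(4V)$ with probability at most $2 \exp(-e^{D/32}/8)$.

  Each $p_c$ is Lipschitz with constant at most $\sqrt D \, \delta^{-D-1}$, and the integral that defines $\calR p_c$ may be
  restricted to $|y| \le \sqrt D$. So $\calR p$ and $\calR p'$ are Lipschitz in $(O,z)$, for $|z| \le \sqrt D$, with a constant
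  at most $e^{bD \log D}$, where $b$ is absolute. Also $V \le e^{D/64}$ by the last display. The pairs $(O,z)$ form a subset of
  $[-\sqrt D, \sqrt D]^{D^2+q}$. Hence there is a net of at most $e^{b' D^3 \log D}$ pairs, with $b'$ absolute and the net independent of the list, such that
  passing to the nearest point of the net changes $\calR p - \calR p'$ by at most $1/(4V)$. For large $D$, a union bound over the net
  gives a list with $\sup |\calR p - \calR p'| \le 1/(2V)$. Now apply Claim~1.
\end{proof}

\begin{THM}\label{thm.lower}
  There is an absolute constant $c_0 > 0$ such that for all $w \ge 1$ and $r \ge 0$ there is a task $\phi$ of order $r$,
  which is $1$-Lipschitz for $\rho_\square$, such that every procedure $\mathcal P$ of width $w$ satisfies
  \[
    \sup_n \sup_{a \in \calG_n} \EE \, \|\phi(a) - \mathcal P(a)\|_* \ge \frac{c_0}{\sqrt w} .
  \]
\end{THM}
\begin{proof}
  It suffices to treat $r = 0$. A number can be viewed as a constant tensor, and replacing an output tensor by the mean
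  of its entries does not increase its distance to a constant tensor. We use only inputs with $X = 0$.

  Let $N = \max(N_0, \lceil 2w/\lambda \rceil)$, where $N_0$ is a large absolute constant. Put $D = N(N+1)/2$ and identify $\RR^D$
  with the symmetric $N \times N$ matrices. Then $wN \le \lambda D$. Take the list from Lemma~\ref{lem.code} and define
  \[
    \phi(A,X) = \min_{1 \le t \le m} \delta_\square(A, C_t) .
  \]
  By Example~\ref{ex.dist} this is a task, and it is $1$-Lipschitz for $\rho_\square$. We write $\phi(A)$ for short.

  \bigskip

  Claim~1. For all $A, B \in \Omega$,
  \[
    \delta_\square(A,B) \ge \frac{1}{4\sqrt{2N}} \min_{\sigma, \tau : [N] \to [N]} \frac1{N^2} \sum_{i,j} |A_{ij} - B_{\sigma(i)\tau(j)}| .
  \]

  Proof. Let $\pi$ and $\pi'$ be balanced maps onto $[N]$ with a common domain. Let $\overline B_{ij}$ be the mean of $B^{\pi'}$
  over $\pi^{-1}(i) \times \pi^{-1}(j)$. Testing on unions of fibers of $\pi$ gives
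  $\|A^\pi - B^{\pi'}\|_\square \ge \|A - \overline B\|_\square$. For any $N \times N$ matrix $M$ and independent uniform signs $\xi_j$,
  \eqref{eq.norms} and Khintchine's inequality give
  \[
    4 N^2 \|M\|_\square \ge \EE \sum_i \Big|\sum_j M_{ij} \xi_j\Big|
      \ge \frac1{\sqrt2} \sum_i \Big(\sum_j M_{ij}^2\Big)^{1/2} \ge \frac{1}{\sqrt{2N}} \sum_{i,j} |M_{ij}| .
  \]
  We apply this to $M = A - \overline B$. Choose all the values $\sigma(i)$ and $\tau(i)$ independently, each as the image under $\pi'$ of a
  uniform point of $\pi^{-1}(i)$. Then $\overline B_{ij} = \EE B_{\sigma(i)\tau(j)}$. Since $A_{ij}$ is an endpoint of
  $[\frac14, \frac34]$, we have $|A_{ij} - \overline B_{ij}| = \EE |A_{ij} - B_{\sigma(i)\tau(j)}|$, and the claim follows.~$\dashv$

  \bigskip

  Claim~2. With probability tending to $1$ as $N \to \infty$, we have $\phi(C) \ge 1/(100 \sqrt N)$ and
  $\|u\|_\square \le 1/(400 \sqrt N)$.

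  Proof. Fix $t$, $\sigma$ and $\tau$. The $D$ events $C_{ij} \ne (C_t)_{\sigma(i)\tau(j)}$, for $i \le j$, are independent and have
  probability $\frac12$. Fewer than $D/4$ of them occur with probability at most $e^{-D/8}$, and
  $m N^{2N} e^{-D/8} \to 0$. So, with probability tending to $1$, the minimum in Claim~1 for $A = C$ and $B = C_t$ is at least
  $D/(8N^2) \ge 1/16$ for every $t$. This gives the first bound, since $64\sqrt2 < 100$.

  For $S, S' \subseteq [N]$, the sum of $u$ over $S \times S'$ consists of at most $D \le N^2$ independent centered terms, each of
  absolute value at most $2\delta$. By Hoeffding's inequality its absolute value exceeds $4 \delta N^{3/2}$ with probability at most
  $2e^{-2N}$. A union bound over the $4^N$ pairs $(S, S')$ gives the second bound.~$\dashv$

  \bigskip

  Put $\eta = 1/(400\sqrt N)$. If $N_0$ is large, each of the inequalities $\phi(C + u) \ge 3\eta$ and $\phi(C' + u) \le \eta$ holds with
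  probability at least $7/8$. By Lemma~\ref{lem.code},
  \[
    \Pr[\mathcal P(C+u) < 2\eta] + \Pr[\mathcal P(C'+u) \ge 2\eta] \ge 3/4 ,
  \]
  so one of the two terms is at least $3/8$. For the corresponding random input the error is at least $\eta$ with
  probability at least $1/4$. Hence some graph on $N$ nodes has expected error at least $\eta/4$.
  Since $N$ is at most a constant multiple of $w$, the theorem follows.
\end{proof}

Theorems~\ref{thm.UAT} and~\ref{thm.lower} determine the rate. For every order $r$,
\[
  \frac{c_0}{\sqrt{3k}} \le \sup_\phi \; \inf_{\calN} \; \sup_n \sup_{a \in \calG_n} \EE \, \|\phi(a) - \calN(a)\|_* \le \frac{15}{\sqrt k} ,
\]
where $\calN$ ranges over the networks with $k$ probes and $\phi$ over the tasks that are $1$-Lipschitz for $\rho_\square$.
The same bounds hold with $\rho$ in place of $\rho_\square$.

We end with a remark on the scope of these bounds. They concern the dense normalization $A/n$, under which large
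sparse graphs are close to the empty graph. They count messages: the sizes of $g$ and $h$ are independent of $n$, but
we give no estimate for them. The lower bound counts all the messages that are actually sent, so it applies to an
average of finitely many runs, and not to the exact expectation $\overline\calN$. It also uses real edge weights. This cannot
be avoided in so general a model, since one real message can encode a whole row of a $0/1$ matrix.

\end{document}
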